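# Block Identifiability for SplitJEPA without Hermite Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned world state is most useful when it keeps the factors that related observations share apart from those on which they differ. Hua et al. (2026) proved that SplitJEPA achieves this separation with no decoder: under Gaussian predictive dynamics and sufficient variation, an optimal whitened representation that agrees across matched pairs recovers each latent block up to an orthogonal map. Their proof expands the representation in the multivariate Hermite basis. We prove the same theorem, under the same hypotheses, without any expansion. By Cauchy–Schwarz, a representation that predicts as well as the true state at correlation $t$ also does so at correlation $t^2$, and hence at correlations arbitrarily close to zero. One derivative of the Gaussian density shows that only linear maps can do this. The proof uses no orthogonal polynomials, completeness theorem, spectral theory or Gaussian functional inequality.

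## 1 Introduction

A representation can contain the whole state of a world and still mix its parts. A robot's encoder may, for instance, store the position of an object and the angle of the camera in the same coordinates. Block identifiability asks when training rules this out. Paired views are known to isolate shared content up to an invertible map (von Kügelgen et al., 2021), and prediction in latent space is known to recover a Gaussian state up to an orthogonal map (Klindt et al., 2026). The main theorem on SplitJEPA (Hua et al., 2026, Theorem 2) combines the two signals and recovers the invariant and variant blocks separately.

Nearly all of the work in that theorem goes into showing that an optimal representation is linear. This is the equality case of the Gaussian maximal correlation theorem (Gebelein, 1941; Lancaster, 1957). Both Hua et al. and Klindt et al. obtain it by diagonalizing the transition in the Hermite basis. That method rests on the completeness of the basis and computes every eigenvalue of the transition, although the conclusion concerns only linear functions. We therefore ask: *can an optimal representation be shown to be linear without analyzing its nonlinear part at all?*

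It can. The idea is to hold the representation fixed and change the correlation of the pairs on which it is evaluated. Being as predictive as the true state is a property that survives squaring the correlation. We may thus pass to nearly independent pairs, where, to first order, only the linear part of the representation is correlated across the pair. Both observations have classical antecedents, credited in Appendix A. Our contribution is to combine them into a short proof of the full theorem, given from first principles in Appendix B.

## 2 Problem Background and Formulation

The setting is that of Hua et al. (2026). A latent state $z=(z_H,z_L)\in\mathbb R^{d_H}\times\mathbb R^{d_L}=\mathbb R^d$ is observed through a smooth embedding $f$. An encoder $\phi$ gives a continuously differentiable representation $g=\phi\circ f:\mathbb R^d\to\mathbb R^d$, split in the same way as $g=(g_H,g_L)$.

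**Predictive structure.** A random context $X$ selects a correlation $\rho_X\in(0,1)$. Given $X$, the vectors $z^{(1)}$ and $\epsilon$ are independent $\mathcal N(0,I_d)$, and

$$
z^{(2)}=\rho_Xz^{(1)}+\sqrt{1-\rho_X^2}\,\epsilon. \tag{1}
$$

The predictive loss is $\mathcal L_{\rm pred}(g)=\frac12\mathbb E\|g(z^{(1)})-g(z^{(2)})\|^2$.

**Normalization.** The loss is minimized over the class $\mathcal G$ of representations with

$$
\mathbb E[g(z)]=0,\qquad \operatorname{Cov}(g(z))=I_d,\qquad z\sim\mathcal N(0,I_d).
$$

In particular, $\mathbb E\|g(z)\|^2=d$. The identity map lies in $\mathcal G$, since the encoder may invert the embedding $f$ on its image.

**Invariant correspondences.** A second distribution $\mathcal D_{\rm inv}$ produces pairs of states with $z_H^{(1)}=z_H^{(2)}$. For such a pair, write $\Delta z_L=z_L^{(1)}-z_L^{(2)}$.

## 3 Block Identifiability without Hermite Expansions

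We first record two properties of a single real function attached to $g$ (Section 3.1), and then use them to identify the blocks (Section 3.2).

### 3.1 Predictive Identification through the Correlation Curve

For $|t|<1$, call $(x,y)$ a *$t$-pair* if $x$ and $y$ are jointly Gaussian, each is $\mathcal N(0,I_d)$, and $\mathbb E[xy^\top]=tI_d$. Given $X$, the states in (1) form a $\rho_X$-pair. The *correlation curve* of $g\in\mathcal G$ is

$$
K(t)=\frac1d\,\mathbb E\langle g(x),g(y)\rangle,\qquad (x,y)\text{ a }t\text{-pair}.
$$

It takes values in $[-1,1]$. The curve of the identity map is $K(t)=t$.

**Proposition 1 (Squaring the Correlation).** *For every $g\in\mathcal G$ and $0<t<1$, we have $K(t^2)\ge K(t)^2$.*

**Proposition 2 (Slope at Independence).** *Let $g\in\mathcal G$ and $Q=\mathbb E[g(z)z^\top]$, where $z\sim\mathcal N(0,I_d)$. Then $K(0)=0$, $K$ is differentiable at $0$, and*

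$$
K'(0)=1-\frac1d\,\mathbb E\|g(z)-Qz\|^2 .
$$

**Example 1.** Take $d=1$ and $g(z)=az+b(z^2-1)/\sqrt2$ with $a^2+b^2=1$. Then $K(t)=a^2t+b^2t^2$. The slope at zero falls short of $1$ by $b^2$, the variance of the nonlinear term.

### 3.2 Identifying the Partition

The correspondences must move the variant block in every direction.

**Assumption 1 (Sufficient Variation).** *The matrix $\Sigma_{\Delta L}=\mathbb E_{\mathcal D_{\rm inv}}[\Delta z_L\Delta z_L^\top]$ is positive definite.*

**Intuition.** Compare the graph of $K$ with the diagonal. By Proposition 2, the curve of a nonlinear representation lies strictly below the diagonal for all small $t>0$. By Proposition 1, a curve that reaches the diagonal at $t$ also reaches it at $t^2,t^4,t^8,\dots$ So a nonlinear representation stays below the diagonal on all of $(0,1)$, and predicts worse than the identity in every context. Once the representation is linear, the correspondences fix its blocks.

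**Theorem 1 (Reconstruction-free Block Identifiability; Hua et al., 2026, Theorem 2).** *Assume the model (1) and Assumption 1. Let $g^\star$ minimize $\mathcal L_{\rm pred}$ over $\mathcal G$, and suppose that $g_H^\star(z^{(1)})=g_H^\star(z^{(2)})$ almost surely under $\mathcal D_{\rm inv}$. Then there are orthogonal matrices $A_{11}\in\mathbb R^{d_H\times d_H}$ and $A_{22}\in\mathbb R^{d_L\times d_L}$ such that*

$$
g^\star(z)=\begin{bmatrix}A_{11}&0\\0&A_{22}\end{bmatrix}\begin{bmatrix}z_H\\z_L\end{bmatrix}\qquad\text{for all }z\in\mathbb R^d .
$$

**Interpretation.** The statement is the original one at full strength. The law of $\rho_X$ on $(0,1)$ is arbitrary, and $\mathcal D_{\rm inv}$ need not have a density. We assume no invertibility of $g^\star$, no moments beyond the second, and no bound on its derivative.

**What the proof no longer needs.** The earlier argument introduces the multivariate Hermite polynomials and relies on their orthonormality and their completeness in $L^2$. It derives the action of the transition on each of them from a generating function. It then expands every coordinate of $g^\star$ and examines when the resulting series attains its bound. Here all of that is replaced by one application of Cauchy–Schwarz (Proposition 1) and one differentiation under the integral sign (Proposition 2).

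## 4 Conclusion

Block identifiability for SplitJEPA follows from two elementary facts about the correlation curve and a few lines of linear algebra. The argument does not compute the spectrum of the transition, so the Hermite expansion remains the natural tool for finer questions, such as dynamics whose coordinates have different correlations (Wang and Gao, 2026). For the isotropic model, it is enough to know how a representation behaves on nearly independent pairs.

## Appendix A: Related Work

**Predictive Identifiability** under Gaussian dynamics was established for LeJEPA by Klindt et al. (2026) through Hermite expansions, a method that Hua et al. (2026) and Wang and Gao (2026) follow. Klindt et al. also give a proof by Dirichlet energy and the Mazur–Ulam theorem. That proof works in the regime $\rho\to1$, so it does not cover Theorem 1.

**Gaussian Maximal Correlation** has other treatments that avoid Hermite polynomials. Dembo et al. (2001) compute the maximal correlation of partial sums, which covers Gaussian pairs with rational $\rho^2$. Chang and Chen (2024) use tensorization, the central limit theorem and lower semicontinuity. This yields the maximal value but not the maximizers, which are what identifiability requires. One can also integrate the Gaussian Poincaré inequality along the Ornstein–Uhlenbeck semigroup (see Bakry et al., 2014), after first establishing that inequality and its equality case.

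**Log-Convexity and Noise Stability** supply our two ingredients. Proposition 1 is a midpoint case of the log-convexity of $s\mapsto\|P_sg\|_2$ for a symmetric Markov semigroup $(P_s)$. Cattiaux et al. (2013, Lemmas 2.11–2.12) use this convexity to turn long-time decay into a bound at all times, reproving a result of Röckner and Wang (2001). Theirs is the closest argument to ours that we know. Proposition 2 is the familiar fact that the slope of noise stability at zero is the degree-one weight, which is usually read off from an orthogonal expansion (O'Donnell, 2014). We have not seen the two combined to determine the maximizers. In Step 3 below, the argument for $A_{12}=0$ is that of Hua et al., and the count of rows and columns is standard linear algebra. None of the results cited here is assumed in the proofs.

## Appendix B: Proof

### B.1 Proof of Proposition 1

*Proof.* Let $x,\epsilon,\epsilon'$ be independent $\mathcal N(0,I_d)$, and set

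$$
y=tx+\sqrt{1-t^2}\,\epsilon,\qquad y'=tx+\sqrt{1-t^2}\,\epsilon'.
$$

Then $(x,y)$ is a $t$-pair and $(y,y')$ is a $t^2$-pair. Given $x$, the vectors $g(y)$ and $g(y')$ are independent with a common mean $m(x)$. Hence

$$
K(t)=\tfrac1d\,\mathbb E\langle g(x),m(x)\rangle,\qquad K(t^2)=\tfrac1d\,\mathbb E\|m(x)\|^2 .
$$

Since $\frac1d\mathbb E\|g(x)\|^2=1$, Cauchy–Schwarz gives $K(t)^2\le K(t^2)$. $\square$

### B.2 Proof of Proposition 2

*Proof.* Write $S=\|x\|^2+\|y\|^2$. Then $K(t)=\frac1d\iint\langle g(x),g(y)\rangle\,p_t(x,y)\,\mathrm dx\,\mathrm dy$, where

$$
p_t(x,y)=\frac{1}{(2\pi)^d(1-t^2)^{d/2}}\exp\!\left(-\frac{S-2t\langle x,y\rangle}{2(1-t^2)}\right).
$$

We may differentiate under the integral near $t=0$. Indeed, for $|t|\le\frac12$ the exponent is at most $-S/(2+2|t|)\le-S/3$, because $2|\langle x,y\rangle|\le S$. So the $t$-derivative of the integrand is bounded in absolute value, uniformly in $t$, by a constant times

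$$
\Big(\|g(x)\|\,\|g(y)\|\,e^{-S/4}\Big)\cdot\Big((1+S)\,e^{-S/12}\Big).
$$

This is integrable, since both factors lie in $L^2(\mathbb R^{2d})$, the first because $\mathbb E\|g(z)\|^2<\infty$.

At $t=0$ the vectors $x$ and $y$ are independent, and $\partial_tp_t|_{t=0}=\langle x,y\rangle\,p_0$. Thus $K(0)=\frac1d\|\mathbb E g(z)\|^2=0$, and

$$
K'(0)=\frac1d\,\mathbb E\big[\langle g(x),g(y)\rangle\langle x,y\rangle\big]=\frac1d\sum_{i,j}\big(\mathbb E[g_i(z)z_j]\big)^2=\frac{\|Q\|_F^2}{d}.
$$

Finally, $\mathbb E\langle g(z),Qz\rangle=\mathbb E\|Qz\|^2=\|Q\|_F^2$, so $\mathbb E\|g(z)-Qz\|^2=d-\|Q\|_F^2$. $\square$

### B.3 Proof of Theorem 1

*Proof.* Let $K$ be the correlation curve of $g^\star$, and let $Q=\mathbb E[g^\star(z)z^\top]$.

**Step 1. The Curve Reaches the Diagonal.** Expanding the square and conditioning on $X$ gives

$$
\mathcal L_{\rm pred}(g^\star)=d\,\big(1-\mathbb E[K(\rho_X)]\big),\qquad \mathcal L_{\rm pred}(\mathrm{id})=d\,\big(1-\mathbb E[\rho_X]\big).
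$$

By optimality, $\mathbb E[K(\rho_X)-\rho_X]\ge0$. So $K(t_0)\ge t_0$ for some $t_0\in(0,1)$.

**Step 2. Repeated Squaring Forces Linearity.** Let $t_{n+1}=t_n^2$, so that $t_n\downarrow0$. By Proposition 1 and induction, $K(t_n)\ge t_n$ for all $n$. By Proposition 2,

$$
1-\frac1d\,\mathbb E\|g^\star(z)-Qz\|^2=K'(0)=\lim_{n\to\infty}\frac{K(t_n)}{t_n}\ge1 .
$$

Hence $g^\star(z)=Qz$ almost everywhere, and by continuity everywhere. Whitening gives $QQ^\top=I_d$, so $Q$ is orthogonal.

**Step 3. Variation Removes Both Cross Blocks.** Partition $Q=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}$ according to $d=d_H+d_L$. Agreement of $g_H^\star$ under $\mathcal D_{\rm inv}$ says that $A_{12}\Delta z_L=0$ almost surely. Multiplying by $\Delta z_L^\top$ and taking expectations gives $A_{12}\Sigma_{\Delta L}=0$, so $A_{12}=0$ by Assumption 1. The first $d_H$ rows and the first $d_H$ columns of $Q$ are unit vectors, so

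$$
\|A_{11}\|_F^2+\|A_{12}\|_F^2=d_H=\|A_{11}\|_F^2+\|A_{21}\|_F^2 .
$$

Thus $A_{21}=0$ as well.

**Conclusion.** The orthogonal matrix $Q$ is block diagonal. Its blocks $A_{11}$ and $A_{22}$ are therefore orthogonal, and $g^\star(z)=(A_{11}z_H,\,A_{22}z_L)$ for all $z$. $\square$
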